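# The diagonal spectral iteration in the plane: a conservation law and the exact rate of convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diagonal spectral methods for monotone equations divide each component of the residual by its own secant quotient. We ask what this step achieves on its own on the simplest coupled problem, a linear system with a $2\times2$ matrix $A=(a_{ij})$. The iteration turns out to be integrable: it has a conserved quantity and acts as a translation on an elliptic curve. This gives a closed formula for its rate from almost every pair of starting points. For strongly monotone $A$, it converges from almost every pair if and only if $A$ is triangular or $a_{11}a_{22}+3a_{12}a_{21}=0$. We also determine the matrices for which it diverges on an open set while all quotients remain positive, so that a sign safeguard is never invoked. They include arbitrarily small rotations.

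## 1. Introduction

Consider the system $F(x)=0$, where $F:\mathbb R^n\to\mathbb R^n$ is continuous and monotone. Many derivative-free methods for it are built from the differences
$$s_{k-1}=x_k-x_{k-1},\qquad y_{k-1}=F(x_k)-F(x_{k-1}).$$

Barzilai and Borwein [1] used them to define a scalar step length. On strictly convex quadratics their method needs no line search. It is R-superlinear in the plane for generic data [1], and Raydan [14] proved convergence in every dimension. Its sharp worst-case asymptotic rate was recently found by Yang and Yuan [20].

Han, Yu and Guan [5] replaced the scalar by the $n$ quotients $y^i_{k-1}/s^i_{k-1}$. The same quotients appear in the componentwise form of Wegstein's method [19] and in Fahlman's Quickprop [4]. Yu, Niu and Ma [21] and Liu and Li [10] applied them to monotone equations, together with the projection technique of Solodov and Svaiter [17]. Mohammad [11] added a PRP term and a new safeguard for nonpositive quotients.

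The convergence proof in [11] uses only that the diagonal entries are positive and bounded, so it says nothing about the effect of the quotients themselves. Vrahatis, Magoulas and Plagianakos [18] proved convergence of a modified Quickprop, and Park et al. [12] analyzed a regularized diagonal fit with a line search. Brust et al. [2] reported poor behaviour of Quickprop in experiments. Most recently, Li and Yuan [9] gave sharp bounds on how coupling distorts the quotients as estimates of the diagonal. To our knowledge, the dynamics of the unmodified iteration has not been determined even for two coupled unknowns.

This leads to two questions. For which coupled systems does the diagonal step converge by itself? When it fails, are negative quotients always responsible? We answer both for linear systems in the plane. The answers depend only on
$$\kappa=\frac{a_{12}a_{21}}{a_{11}a_{22}}.$$

- For $\kappa\ne0$, almost every run has an exact geometric rate, given by formula (7) in terms of $\kappa$ and a conserved quantity (Theorem 3.5).
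- Almost every run converges if and only if $\kappa\in\{0,-1/3\}$ (Theorem 3.8). This excludes every nondiagonal positive definite quadratic. Among rotations through an acute angle, it leaves only the rotation through $30^\circ$.
- Divergence with positive quotients occurs on an open set exactly when $-1/8<\kappa<0$ (Theorem 3.9).

The recurrence that we find belongs to the family of Quispel, Roberts and Thompson [13], whose geometry is described in [3]. Invariants that alternate in sign occur in [7], and the use of sigma functions to solve such recurrences is well established; see [6]. The new points are the link with the secant iteration, the rate, and the two classifications.

Section 2 states the algorithm and its conservation law. Section 3 contains the convergence analysis, Section 4 gives examples in exact arithmetic, and Section 5 concludes. Superscripts on $x,s,y,F,\lambda$ denote components. We write $b_k\asymp b_k'$ if $b_k/b_k'$ stays between two positive constants, which may depend on the run.

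## 2. The diagonal spectral iteration

We study the diagonal step of [5, 11] with unit step length, and without a conjugate gradient term or a projection.

**Algorithm 1 (diagonal spectral iteration).** Given $x_0,x_1\in\mathbb R^n$, set $k=1$.

1. If $F(x_k)=0$, stop.
2. Put $\lambda_k^i=y_{k-1}^i/s_{k-1}^i$ if $s_{k-1}^i\ne0$, and $\lambda_k^i=1$ otherwise. If some $\lambda_k^i=0$, report a breakdown.
3. Put $D_k=\operatorname{diag}(1/\lambda_k^1,\dots,1/\lambda_k^n)$ and $x_{k+1}=x_k-D_kF(x_k)$.
4. Increase $k$ by one and return to step 1.

From now on $n=2$ and
$$F(x)=A(x-x^*),\qquad a_{11}>0,\quad a_{22}>0,\quad\det A>0.\tag{1}$$
This covers every strongly monotone affine map of the plane. We have $\kappa<1$, and we put $d=1-\kappa>0$.

**Remark 2.1.** "Almost every" refers to Lebesgue measure on the starting pairs $(x_0,x_1)\in\mathbb R^4$. We call a run *regular* if it is infinite and all components of all $s_k$ and $y_k$ are nonzero.

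**Remark 2.2.** Regular runs are preserved by translating and rescaling the unknowns and by rescaling the equations. Let $\kappa\neq0$. Move $x^*$ to the origin, multiply $x^2$ by $a_{12}/a_{11}$, and multiply the two equations by $1/a_{11}$ and $a_{12}/(a_{11}a_{22})$. This replaces $\lambda_k^i$ by $\lambda_k^i/a_{ii}$ and gives the normal form
$$F(x)=\begin{pmatrix}1&1\\ \kappa&1\end{pmatrix}x.\tag{2}$$

For a regular run on (2), put $p_k=s_{k-1}^2/s_{k-1}^1$ and $q_k=\kappa/p_k$. Then $\lambda_k=(1+p_k,1+q_k)$. The next lemma shows that the triangle with vertices $0,\lambda_k,\lambda_{k+1}$ has the same area for all $k$.

**Lemma 2.3.** *For a regular run on (2) with $\kappa\ne0$, let $H_k=\lambda_k^1\lambda_{k+1}^2-\lambda_k^2\lambda_{k+1}^1$. Then for $k\ge1$,*
$$F^i(x_{k+1})=\frac{\lambda_k^i-\lambda_{k+1}^i}{\lambda_k^i}F^i(x_k),\tag{3}$$
$$p_kp_{k+2}=-\kappa\,\frac{1+p_{k+1}}{1+q_{k+1}},\qquad H_{k+1}=-H_k.\tag{4}$$

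**Proof.** From $F^i(x_k)=-\lambda_k^is_k^i$ and $y_k^i=\lambda_{k+1}^is_k^i$ we get
$$-\lambda_{k+1}^is_{k+1}^i=F^i(x_{k+1})=(\lambda_{k+1}^i-\lambda_k^i)s_k^i.$$
This proves (3). Dividing the equation for $i=2$ by the one for $i=1$ gives
$$\frac{\lambda_{k+1}^2}{\lambda_{k+1}^1}\,p_{k+2}=\frac{q_{k+1}-q_k}{p_{k+1}-p_k}\,p_{k+1}=-\frac{\kappa}{p_k},$$
which is the first part of (4). Consequently
$$q_{k+2}-q_k=-\kappa\,\frac{p_{k+2}-p_k}{p_kp_{k+2}}=\frac{\lambda_{k+1}^2}{\lambda_{k+1}^1}(p_{k+2}-p_k).$$
Thus $\lambda_{k+2}-\lambda_k$ is parallel to $\lambda_{k+1}$, which means that $H_k+H_{k+1}=0$. ∎

We write $H=H_1$ and $\tau=H^2$. The conserved quantity $\tau$ is known after three evaluations of $F$.

## 3. Convergence Analysis

The following assumption holds throughout this section, except in Theorem 3.8.

**Assumption 3.1.** The map $F$ satisfies (1) with $\kappa\ne0$. Proofs use the normal form (2).

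For $\tau>0$ consider the cubic curve and the point
$$E:\ Y^2=R(X):=4X^2(X-\kappa d)+\tau(X-\kappa)^2,\qquad P=(0,\kappa\sqrt\tau).\tag{5}$$
Call $\tau$ *admissible* if $R$ has simple roots. Then $E$ is an elliptic curve. Its real points form an unbounded component, which is a subgroup containing $2E(\mathbb R)$, together with an oval if $R$ has three real roots. Put
$$\xi_1=\frac{3+\sqrt{1+8\kappa}}2,\qquad \xi_2=\frac{3-\sqrt{1+8\kappa}}2,\qquad\tau_j=\xi_j^3(2-\xi_j).\tag{6}$$
For $\kappa>-1$ put also $\tau_c=d^3/(1+\kappa)$.

We shall show that the rate of Algorithm 1 is
$$\rho=|\kappa|^{5/2}\,\tau\,\exp\left(-3\,\frac{\int_{R>0}\log|X|\,R(X)^{-1/2}\,dX}{\int_{R>0}R(X)^{-1/2}\,dX}\right).\tag{7}$$

**Lemma 3.2.**

(a) *A number $\tau>0$ is admissible if and only if $\tau\ne\tau_1,\tau_2$. The cubic $R$ has three distinct real roots if and only if $\kappa>-1/8$ and $\tau_1<\tau<\tau_2$. In that case $P$ lies on the oval if $\kappa>0$, and all roots are smaller than $\kappa d$ if $\kappa<0$.*

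(b) *If $\kappa>-1/8$, then $\max\{\tau_1,\tau_c\}<\tau_2$. If $\kappa>-1$ and $\kappa\ne-1/9$, then $\tau_c$ is admissible.*

(c) *For admissible $\tau$, the points $2^jP=(X_j,Y_j)$, $j=0,1,2$, satisfy*
$$X_0=0,\quad X_1=\kappa d,\quad X_2=\frac{d^4}\tau-d,\qquad Y_1=-\kappa Y_0,\quad Y_2=-\mu Y_1,$$
*where*
$$\mu=1+\frac{d\,(2d^2-\tau)\bigl(d^3-(1+\kappa)\tau\bigr)}{\kappa^2\tau^2}.\tag{8}$$

**Proof.** (a) We have $R(\kappa)=4\kappa^4\neq0$ and $R(\kappa\xi)=\kappa^2(\xi-1)^2(\tau-\phi(\xi))$, where
$$\phi(\xi)=\frac{4\kappa\xi^2(d-\xi)}{(\xi-1)^2},\qquad\phi'(\xi)=-\frac{4\kappa\xi(\xi^2-3\xi+2d)}{(\xi-1)^3}.$$
The critical points are $0,\xi_1,\xi_2$. Since $2d=\xi_j(3-\xi_j)$ and $2\kappa=(1-\xi_j)(2-\xi_j)$, the critical values are $0,\tau_1,\tau_2$. This settles admissibility.

Let $\kappa>0$. Then $\tau_1<0$, and $\phi$ is positive only for $\xi<d$. It decreases from $\infty$ to $0$ on $(-\infty,0]$. On $[0,d]$ it rises to $\tau_2$ and returns to $0$. For $\tau<\tau_2$ there are thus one negative and two positive roots, so $X=0$ lies under the oval. For $\tau>\tau_2$ there is one real root.

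Let $\kappa<0$. Then $\phi$ is positive only for $\xi>d>1$, where it runs from $0$ to $\infty$. It does so monotonically if $\kappa\le-1/8$. Otherwise it has a local maximum $\tau_2$ at $\xi_2$, followed by a local minimum $\tau_1>0$ at $\xi_1$. The remaining claims follow.

(b) Substituting the above expressions for $d$ and $\kappa$ gives
$$(1+\kappa)\tau_j-d^3=\tfrac18\,\xi_j^3(1-\xi_j)^2(5-3\xi_j).$$
This vanishes only if $\kappa\in\{1,0,-1/9\}$. It is positive for $j=2$ and $\kappa>-1/8$, because then $0<\xi_2<3/2$ and $\xi_2\ne1$. The inequality $\tau_1<\tau_2$ was seen in (a).

(c) The tangent at $P$ is $Y=\sqrt\tau(\kappa-X)$, so $2P=(\kappa d,-\kappa^2\sqrt\tau)$. The tangent at $2P$ has slope $m=(\tau-2d^2)/\sqrt\tau$. Hence
$$4(2X_1+X_2)=m^2-\tau+4\kappa d,\qquad -Y_2=Y_1+m(X_2-X_1).$$
The first equation gives $X_2$, and therefore
$$X_2-X_1=d\bigl(d^3-(1+\kappa)\tau\bigr)/\tau.\tag{9}$$
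The second then gives (8). ∎

For admissible $\tau$, identify $E(\mathbb C)$ with $\mathbb C/L$ through $X=\wp(t)+\text{const}$ and $Y=\wp'(t)$. Let $\sigma$ be the Weierstrass sigma function and $\eta$ the $\mathbb R$-linear extension of the quasi-period map. Put
$$\Theta(t)=|\sigma(t)|\exp\bigl(-\tfrac12\operatorname{Re}(t\,\eta(t))\bigr).$$
Up to an additive constant, $-\log\Theta$ is Néron's local height. We use the following classical facts; see [8] and [16, Chapters I and VI].

- $\Theta$ is even, $L$-periodic, and smooth and positive off $L$. Also $\Theta(t)/|t|\to1$ as $t\to0$.
- The modulus of an elliptic function with divisor $\sum n_j[z_j]$ is a constant multiple of $\prod\Theta(t-z_j)^{n_j}$.
- The following identities hold:
$$|\wp'(t)|=\frac{\Theta(2t)}{\Theta(t)^4},\qquad|\wp(t)-\wp(z)|=\frac{\Theta(t+z)\Theta(t-z)}{\Theta(t)^2\Theta(z)^2}.\tag{10}$$

Let $\pm\delta$ be the parameters of the two points $\pm P$, and put $\theta_j=\Theta(2^j\delta)$. By Lemma 3.2(c), $\theta_0,\theta_1,\theta_2>0$.

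**Lemma 3.3.** *For admissible $\tau$,*
$$\rho^2=|\kappa|\Bigl(\frac{\theta_1}{\theta_0}\Bigr)^4=\frac{\theta_2}{\theta_1},\qquad\frac{\theta_3}{\theta_2}=|\mu|\,\rho^8.\tag{11}$$

**Proof.** The quotient of integrals in (7) is the mean of $\log|X|$ for the Haar measure $|dX/Y|$ on $E(\mathbb R)$. Now $X=\wp(t)-\wp(\delta)$, and this measure is invariant under translation by $\pm\delta$. By (10) the mean is $-2\log\theta_0$, so $\rho=|\kappa|^{1/2}Y_0^2\theta_0^6$. Also by (10), $\theta_{j+1}=|Y_j|\theta_j^4$ for $j=0,1,2$. Lemma 3.2(c) now gives (11). ∎

The next lemma solves the iteration. Put $u_k=p_k$ for odd $k$ and $u_k=q_k$ for even $k$. Then (4) becomes
$$u_ku_{k+2}=-\kappa\,\frac{1+\kappa/u_{k+1}}{1+u_{k+1}}.\tag{12}$$
Moreover, every pair $(u,v)=(u_k,u_{k+1})$ satisfies $(1+u)(1+v)-(1+\kappa/u)(1+\kappa/v)=H$. It therefore lies on the curve
$$C:\ (uv-\kappa)(uv+u+v+\kappa)=Huv,\tag{13}$$
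which we regard as a curve in $\mathbb P^1\times\mathbb P^1$.

**Lemma 3.4.** *Let $\tau$ be admissible. There is a real isomorphism $C\cong E$ under which, for a suitable sign of $\delta$, the pairs $(u_k,u_{k+1})$ of any regular run with $H_1=H$ have parameters $t_k=t_1+(k-1)\delta$. Furthermore,*
$$\|x_k-x^*\|\asymp\frac{\rho^k}{\Theta(t_k)\,\Theta(t_k-\omega)},\tag{14}$$
*where $\omega$ is a real point of $E$ with $X=\kappa$.*

**Proof.** *Step 1: the isomorphism.* Put $p=u$ and $p'=\kappa/v$. Equation (13) reads
$$(p-p')\xi=H,\qquad\xi=1+\kappa\,\frac{1+p+p'}{pp'}.\tag{15}$$
Inserting $4pp'=(p+p')^2-\tau/\xi^2$ in the second equation gives
$$\bigl((\xi-1)(p+p')-2\kappa\bigr)^2=4\kappa(\xi-d)+\tau(\xi-1)^2/\xi^2.$$
Hence $X=\kappa\xi$ and $Y=X\bigl((\xi-1)(p+p')-2\kappa\bigr)$ satisfy (5). Conversely, $p-p'$ and $p+p'$ are recovered rationally from $X$ and $Y$. So $C$ has a component of geometric genus one. Since $C$ has bidegree $(2,2)$, it is irreducible and smooth, and our map is an isomorphism.

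*Step 2: the translation.* The curve $C$ is symmetric in $u$ and $v$, and its equation can be written
$$v(v+1)u^2+(v^2-Hv-\kappa)u-\kappa(v+\kappa)=0.$$
Comparing the product of the roots with (12), we see that the step $\Phi:(u_k,u_{k+1})\mapsto(u_{k+1},u_{k+2})$ exchanges the two roots in $u$ and then swaps the coordinates. Both operations are nontrivial involutions with complex fixed points, so both have the form $t\mapsto\text{const}-t$. Hence $\Phi$ is a translation. We denote it by $\delta$, and check below that this agrees with the earlier notation.

The equation of $C$ shows that $\Phi$ acts on six distinct points as follows:
$$(-1,\infty)\mapsto(\infty,0)\mapsto(0,-\kappa),\qquad(-\kappa,0)\mapsto(0,\infty)\mapsto(\infty,-1).$$
Let $\omega$ and $\omega'$ be the parameters of $(\infty,0)$ and $(0,\infty)$. The function $u$ has poles $\omega,\ \omega'+\delta$ and zeros $\omega',\ \omega+\delta$. By Abel's theorem, the two points of any fibre of $u$ sum to $\omega+\omega'+\delta$. Thus $u+1$ has zeros $\omega-\delta,\ \omega'+2\delta$, and $u+\kappa$ has zeros $\omega'-\delta,\ \omega+2\delta$.

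Since $v(t)=u(t+\delta)$, the only poles of $uv$ are simple poles at $\omega-\delta$ and $\omega'+\delta$. At $\omega$ and $\omega'$ the second factor in (13) is infinite while $uv$ is finite. These two points are therefore the zeros of $uv-\kappa$.

It follows that $X=\kappa Hv/(uv-\kappa)$ has divisor $[\omega'+\delta]+[\omega'-\delta]-2[\omega']$. So $\omega'=0$, and $\delta$ is indeed the parameter of $P$ or $-P$. Finally, $\xi=1+v(1+1/u)+\kappa/u$ gives $X(\omega)=\kappa$.

*Step 3: factorization.* Put $\alpha_j(t)=\Theta(t+j\delta-\omega)$ and $\beta_j(t)=\Theta(t+j\delta)$. By Step 2 there are positive constants $c_0,\dots,c_3$ with
$$|u|=c_0\frac{\beta_0\alpha_{-1}}{\alpha_0\beta_{-1}},\quad|1+u|=c_1\frac{\alpha_1\beta_{-2}}{\alpha_0\beta_{-1}},\quad\Bigl|1+\frac\kappa u\Bigr|=c_2\frac{\beta_1\alpha_{-2}}{\beta_0\alpha_{-1}},\quad|uv-\kappa|=c_3\frac{\alpha_0\beta_0}{\alpha_1\beta_{-1}}.$$
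Let $S=\theta_1/\theta_0$ and $w_j=\Theta(\omega+j\delta)$. The numbers $w_{-1},w_0,w_1$ are positive, because the six points above are distinct. Evaluate $uv$ at $\omega$, $1+u$ at $0$, $1+\kappa/u$ at $\omega$, and $uv-\kappa$ at $\omega+\delta$. This gives
$$c_0^2=|\kappa|\frac{w_{-1}}{w_1},\qquad c_1=\frac{w_0}{Sw_{-1}},\qquad c_2=\frac{w_0}{Sw_1},\qquad c_3=|\kappa|\frac{Sw_0}{w_1}.$$
By (11), the numbers $r_i=c_3/(c_0c_i)$, $i=1,2$, satisfy $r_1r_2=|\kappa|S^4=\rho^2$.

*Step 4: telescoping.* Let $(f_k,g_k)$ be $(F^1(x_k),F^2(x_k))$ for odd $k$, and the reversed pair for even $k$. Put
$$\Psi_1=\frac{\alpha_{-1}\beta_{-2}}{\alpha_0\beta_0},\qquad\Psi_2=\frac{\beta_{-1}\alpha_{-2}}{\alpha_0\beta_0}.$$
Both are finite and nonzero at $t_k$, since $u_k\notin\{0,\infty,-1,-\kappa\}$ on a regular run. With $(u,v)=(u_k,u_{k+1})$, equation (3) and Step 3 give
$$\Bigl|\frac{g_{k+1}}{f_k}\Bigr|=\frac{|uv-\kappa|}{|v|\,|1+u|}=r_1\frac{\Psi_2(t_{k+1})}{\Psi_1(t_k)},\qquad\Bigl|\frac{f_{k+1}}{g_k}\Bigr|=\frac{|uv-\kappa|}{|u|\,|1+\kappa/u|}=r_2\frac{\Psi_1(t_{k+1})}{\Psi_2(t_k)}.$$
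Hence $|f_k|/(\rho^k\Psi_1(t_k))$ and $|g_k|/(\rho^k\Psi_2(t_k))$ are positive sequences of period two.

The numerators of $\Psi_1$ and $\Psi_2$ vanish on $\{\omega+\delta,2\delta\}$ and $\{\delta,\omega+2\delta\}$ respectively. These sets are disjoint, because $\omega\ne0$ and $\delta\ne0$. The sum of the numerators therefore lies between two positive constants on $\mathbb C/L$. Since $\|x_k-x^*\|\asymp|f_k|+|g_k|$, we obtain (14). ∎

**Theorem 3.5.** *Every regular run with admissible $\tau$ satisfies $\|x_k-x^*\|\ge c\rho^k$ for some $c>0$. For almost every starting pair, the run is regular, $\tau$ is admissible, and there are $c,c'>0$ with*
$$c\,\rho^k\le\|x_k-x^*\|\le c'k^2\rho^k\qquad(k\ge1).$$
*In particular, $\|x_k-x^*\|^{1/k}\to\rho>0$, so convergence is almost never superlinear.*

**Proof.** The lower bound follows from (14), since $\Theta$ is bounded.

The vectors $s_0$ and $F(x_1)$ are coordinates on the space of starting pairs, and
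$$p_1=\frac{s_0^2}{s_0^1},\qquad p_2=\frac{(1+p_1)F^2(x_1)}{(1+q_1)F^1(x_1)}.\tag{16}$$
Off a proper algebraic subset, the map $(x_0,x_1)\mapsto(u_1,u_2)$ is therefore a submersion onto $\{u\ne0,-1,-\kappa;\ v\ne0\}$. Also, $H$ is a nonconstant rational function of $(u_1,u_2)$. By the coarea formula, it suffices to fix $H$ with $H^2$ admissible and to treat almost every $t_1\in E(\mathbb R)$.

Discard the countable set $\mathbb Z\delta\cup(\omega+\mathbb Z\delta)$. At every point $t_k=t_1+(k-1)\delta$ we then have $u\notin\{0,\infty,-1,-\kappa\}$ and $uv\ne\kappa$. These conditions say that the quotients are finite and nonzero, and that $\lambda_{k+1}^i\ne\lambda_k^i$. By induction, the computation in Lemma 2.3 shows that the run is regular.

The set of $t_1$ for which $t_k$ is within $k^{-2}$ of $0$ or $\omega$ has Haar measure $O(k^{-2})$. By the Borel–Cantelli lemma, almost every $t_1$ lies in only finitely many of these sets. As $\omega\ne0$, the denominator in (14) is then at least a constant times $k^{-2}$. ∎

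The same submersion shows that every open interval of positive values of $\tau$ is attained on a nonempty open set of starting pairs.

It remains to compare $\rho$ with $1$. Let $T$ be the least positive real period. The unbounded component of $E(\mathbb R)$ is $\mathbb R/T\mathbb Z$. The function $\wp'$ is negative on $(0,T/2)$ and positive on $(T/2,T)$.

**Lemma 3.6.** *If $0<t<t'<t''\le T/2$, then $\Theta(t')>\min\{\Theta(t),\Theta(t'')\}$. If $R$ has three real roots, then $\Theta$ is strictly increasing on $(0,T/2]$.*

**Proof.** On the real axis, $Z=(\log\Theta)'$ satisfies $Z''=-\wp'$. So $Z$ is strictly convex on $(0,T/2]$. Moreover $Z(0+)=+\infty$, and $Z(T/2)=0$ by symmetry. Hence $Z$ is either positive on $(0,T/2)$ or changes sign once, from positive to negative. This proves the first claim.

With three real roots the lattice is rectangular. The product formula for $\sigma$ then gives, for some $h\in(0,1)$,
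$$\Theta(t)=\text{const}\cdot\sin\frac{\pi t}T\prod_{j\ge1}\Bigl(1-2h^j\cos\frac{2\pi t}T+h^{2j}\Bigr).$$
Every factor is positive and increasing on $(0,T/2]$. ∎

**Lemma 3.7.** *Let $\tau$ be admissible.*

(a) *If $R$ has three real roots, then $\rho-1$ has the sign of $\tau-\tau_c$.*

(b) *If $|\kappa|<1$ and $\tau$ lies outside the closed interval with endpoints $\tau_c$ and $2d^2$, then $\rho<1$. The same conclusion holds if $\kappa>0$ and $\tau\ge d^3$.*

(c) *If $|\kappa|<1$ and $\kappa\ne-1/9$, then $\log\rho=-\frac1{12}\log\mu+O((\tau-\tau_c)^2)$ as $\tau\to\tau_c$.*

(d) *If $\kappa\le-1$ and $\tau>d^3$, then $\rho>1$.*

**Proof.** Whenever $2^jP$ lies on the unbounded component, write $2^j\delta=\pm\nu_jT$ with $0\le\nu_j\le1/2$. This is always possible for $j\ge1$. We have $\theta_j=\Theta(\nu_jT)$ and $\nu_{j+1}=\min\{2\nu_j,1-2\nu_j\}$. The order of the $\nu_j$ is the reverse of the order of the $X_j$.

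(a) By (11) and Lemma 3.6, $\rho-1$ has the sign of $X_1-X_2$. Now apply (9).

(b) Suppose that $\rho\ge1$. Since $|\kappa|<1$, equation (11) gives
$$\theta_0<\theta_1\le\theta_2.\tag{17}$$
If $\kappa>0$ and $\tau\ge d^3$, then $X_2\le X_0<X_1$. So $P$ lies on the unbounded component and $\nu_1<\nu_0\le\nu_2$. By Lemma 3.6, this is incompatible with (17).

Under the first hypothesis of (b), formula (8) gives $\mu>1$. Hence $\theta_3>\theta_2$ by (11). Also $Y_1Y_2<0$, so $1/4<\nu_1<1/2$. Therefore
$$\nu_2=1-2\nu_1,\qquad\nu_3=\min\{4\nu_1-1,\,2-4\nu_1\}.$$
By (9) we have $X_1\ne X_2$, so $\nu_1\ne1/3$. There are three cases.

**Case (i):** $\nu_1<1/3$. Then $\nu_3<\nu_1<\nu_2$ and $\theta_1\le\min\{\theta_2,\theta_3\}$. This contradicts Lemma 3.6.

**Case (ii):** $1/3<\nu_1\le2/5$. Then $\nu_2<\nu_1\le\nu_3$, and the last inequality is strict because $\theta_3>\theta_1$. We reach the same contradiction.

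**Case (iii):** $\nu_1>2/5$. Since $\nu_2<\nu_1$ and $\theta_2\ge\theta_1$, Lemma 3.6 shows that $R$ has only one real root. So $\nu_0$ is defined, and it equals $\nu_1/2$ or $(1-\nu_1)/2$. Thus $\nu_2<1/5<\nu_0<3/10<\nu_1$. By (17), this again contradicts Lemma 3.6.

(c) The value $\tau_c$ is admissible by Lemma 3.2(b). There $X_1=X_2$, so $\nu_1=1/3$. Near $\tau_c$, the lattice and $\nu_1$ depend smoothly on $\tau$. Write $\nu_1=1/3+\varepsilon$ with $\varepsilon=O(\tau-\tau_c)$. Then $\nu_2=1/3-2\varepsilon$ and $\nu_3=1/3+4\varepsilon$.

Since $\nu_2+\nu_3=2\nu_1$, Taylor's formula gives $\log(\theta_2\theta_3/\theta_1^2)=O(\varepsilon^2)$. By (11), $\theta_2\theta_3/\theta_1^2=\mu\rho^{12}$, which proves (c).

(d) Here $R$ has one real root, and $X_1\le-d<X_2<X_0$. If $\rho\le1$, then (11) gives $\theta_2\le\theta_1\le\theta_0$. This contradicts Lemma 3.6. ∎

We can now answer the first question.

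**Theorem 3.8.** *Let $F$ satisfy (1). Algorithm 1 converges to $x^*$ from almost every starting pair if and only if*
$$a_{12}a_{21}=0\qquad\text{or}\qquad a_{11}a_{22}+3a_{12}a_{21}=0.$$
*In every other case there is a nonempty open set of starting pairs, from almost all of which the error grows geometrically.*

**Proof.** Let $\kappa=0$, say $a_{12}=0$. For almost every pair, $s_0^1\neq0$ and there is no breakdown for $k=1,2$. Then $\lambda_1^1=a_{11}$, so the first coordinate is exact from $x_2$ on. Unless the algorithm has already stopped, $\lambda_3^2=a_{22}$ and $x_4=x^*$.

For $|\kappa|<1$, the equality $\tau_c=2d^2$ holds exactly when $\kappa=-1/3$. In that case Lemma 3.7(b) gives $\rho<1$ for every admissible $\tau\ne32/9$. Theorem 3.5 then gives convergence almost everywhere.

For the remaining $\kappa$, by Theorem 3.5 it suffices to find an open interval of admissible $\tau$ on which $\rho>1$.

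- If $\kappa>-1/8$, take $\max\{\tau_1,\tau_c\}<\tau<\tau_2$, and use Lemmas 3.2 and 3.7(a).
- If $-1<\kappa\le-1/8$ and $\kappa\ne-1/3$, then $\mu-1$ has a simple zero at $\tau_c$ by (8). Lemma 3.7(c) gives $\rho>1$ on one side of $\tau_c$.
- If $\kappa\le-1$, use Lemma 3.7(d). ∎

For a nondiagonal symmetric positive definite $A$, we have $0<\kappa<1$. Almost every run with $\tau<\tau_c$ or $\tau\ge d^3$ then converges, and every regular run with $\tau_c<\tau<\tau_2$ diverges. In the original variables, the threshold $\tau=\tau_c$ reads
$$(\lambda_1^1\lambda_2^2-\lambda_1^2\lambda_2^1)^2\,(a_{11}a_{22}+a_{12}a_{21})=(\det A)^3.$$

The last theorem answers the second question.

**Theorem 3.9.** *Let $F$ satisfy (1) with $\kappa\ne0$.*

(a) *If $-1/8<\kappa<0$, there is a nonempty open set of starting pairs, from all of which the error grows geometrically while*
$$|\kappa|\,a_{ii}<\lambda_k^i<2a_{ii}\qquad(i=1,2,\ k\ge1).$$

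(b) *For every other $\kappa$, almost every run has infinitely many negative quotients.*

**Proof.** (a) Take the starting pairs for which $\max\{\tau_1,\tau_c\}<\tau<\tau_2$ and $t_1$ lies on the oval. By the proof of Lemma 3.2(a), the second condition is $\xi>\xi_2$. So this set is open, and it is nonempty by (16).

By Lemma 3.2(a), $\delta$ and $\omega$ lie on the unbounded component. Hence $\Phi$ preserves the oval, and the oval misses $\mathbb Z\delta\cup(\omega+\mathbb Z\delta)$. As in Theorem 3.5, the run is regular. It diverges geometrically by Lemma 3.7(a).

On the oval, $u$ has no zero or pole. So it has constant sign, and $v=u\circ\Phi$ has the same sign. In the notation of (15), this gives $pp'=\kappa u/v<0$. On the oval we also have
$$0>X-\kappa d=\kappa^2\,\frac{(1+p)(1+p')}{pp'}.$$
Thus $1+p$ and $1+p'$ have the same sign. One of them exceeds $1$, so both are positive. It follows that $1+u$ and $1+\kappa/u$ are positive on the whole oval.

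The substitution $u_k\mapsto\kappa/u_k$ preserves (12), so we may assume that $-1<u_k<0$ for all $k$. Extend the orbit on the oval to all $k\in\mathbb Z$. Then (12) gives
$$1>|u_{k+1}|>u_{k-1}u_{k+1}>\frac{|\kappa|}{1+u_k}>|\kappa|.$$
Hence $|\kappa|<1+u_k<1<1+\kappa/u_k<2$ for every $k$. Undoing the scaling in Remark 2.2 proves (a).

(b) Regard $E$ as a curve over $\mathbb C((H))$, with $\sqrt\tau=H$. Its coefficients are integral, while $X_2=d^4/H^2-d$ has a pole. So $4P$ is a nonzero point of the kernel of reduction. In residue characteristic zero this kernel is torsion-free [15, IV.3.2 and VII.2.2]. Therefore $P$ has infinite order over $\mathbb C(H)$, and its specialization has infinite order for all but countably many $H$.

By Lemma 3.2(a), either $E(\mathbb R)$ is connected or $P$ lies on the oval. In both cases, $(t_k)$ is dense in $E(\mathbb R)$ when $P$ has infinite order. The function $1+u$ has a simple pole at the real point $\omega$, so it is negative on an arc. The run visits this arc infinitely often. ∎

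**Remark 3.10.** The safeguards in [11] leave unchanged every quotient in a prescribed interval, taken there as $[10^{-10},10^{10}]$. They are therefore never active on the runs of Theorem 3.9(a) for
$$A=\begin{pmatrix}1&b\\-b&1\end{pmatrix},\qquad10^{-5}\le b<1/\sqrt8,$$
a matrix with condition number $1$. The same divergence occurs in every dimension $n>2$ for $\operatorname{diag}(A,I_{n-2})$, because the first two coordinates evolve on their own. This does not conflict with the convergence theorem of [11], whose algorithm also has a line search and a projection. It shows that the safeguards cannot take the place of those steps.

## 4. Numerical Experiments

We illustrate the analysis on four problems, listed in the Appendix. All values are exact, and $x^*=0$.

Problem 1 is strongly monotone and strictly diagonally dominant, with $\kappa=-3/25$. It uses the first step $x_1=x_0-F(x_0)$, which corresponds to the choice $D_0=I$ in [11]. Table 1 shows that $x_{k+2}=-\frac43x_k$ for $k\ge1$, although every quotient is $1/2$ or $3/2$. Here $\tau=\tau_1$, so this is the limiting case of Theorem 3.9(a) in which the oval is a point.

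*Table 1. Problem 1.*

| $k$ | $x_k$ | $F(x_k)$ | $\lambda_k$ |
|---|---|---|---|
| 0 | $(2,-3)$ | $(7/4,-21/4)$ | |
| 1 | $(1/4,9/4)$ | $(7/8,21/8)$ | $(1/2,3/2)$ |
| 2 | $(-3/2,1/2)$ | $(-7/4,7/4)$ | $(3/2,1/2)$ |
| 3 | $(-1/3,-3)$ | $(-7/6,-7/2)$ | $(1/2,3/2)$ |

Problems 2–4 are normal forms of positive definite quadratics. In each of them $(p_k)$ is periodic, and the last column of Table 2 follows from (3).

*Table 2. Problems 2–4.*

| Problem | $\tau$ | One period of $-p_k$ | Behaviour for $k\ge1$ |
|---|---|---|---|
| 2 | $\frac1{225}=\tau_c$ | $\frac32,\frac{12}7,\frac57,\frac{10}9,\frac49,\frac12$ | $x_{k+6}=-x_k$ |
| 3 | $\frac1{64}=d^3$ | $\frac43,\frac{12}7,\frac57,\frac52,\frac94,\frac9{16},\frac7{16},\frac{21}{20},\frac3{10},\frac13$ | $x_{k+10}=\frac34x_k$ |
| 4 | $\frac9{625}=\tau_2$ | $\frac65,\frac35$ | $x_{k+2}=\frac92x_k$ |

Problems 2 and 3 give independent checks of the rate formula. At $\tau=\tau_c$ we have $\theta_2=\theta_1$, and (11) predicts $\rho=1$. At $\tau=d^3$ we have $\theta_2=\theta_0$, and (11) predicts $\rho^{10}=|\kappa|=3/4$. Problem 4 shows divergence at the singular value $\tau_2$.

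## 5. Conclusions and Future Research

On two coupled linear equations, the diagonal spectral iteration retains a quantity fixed by its starting pair, and that quantity determines its rate. The iteration converges almost everywhere only for $\kappa=0$ and $\kappa=-1/3$. For $-1/8<\kappa<0$ it can diverge without producing a single negative quotient.

Formula (7) gives the rate for every admissible $\tau$, but we have not proved that the set $\{\tau:\rho>1\}$ is always an interval, apart from the singular values. Our method also does not cover fully coupled systems with $n\ge3$, and we do not know whether any conservation law survives there.

## Appendix

**Problem 1.** $F(x)=\frac14\begin{pmatrix}5&1\\-3&5\end{pmatrix}x$, with $x_0=(2,-3)$ and $x_1=x_0-F(x_0)$.

The other problems have the form (2). In accordance with (16), their starting pairs are defined by $s_0=(1,p_1)$ and $F(x_1)=(1+p_1,\,(1+\kappa/p_1)p_2)$.

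**Problem 2.** $\kappa=4/5$, $p_1=-3/2$, $p_2=-12/7$.

**Problem 3.** $\kappa=3/4$, $p_1=-4/3$, $p_2=-12/7$.

**Problem 4.** $\kappa=18/25$, $p_1=-6/5$, $p_2=-3/5$.
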